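# A Counterexample or a Trap: Polynomial-Time Guarantees for Vector Simulated Annealing on Hybrid Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vector Simulated Annealing (SA) falsifies safety properties of hybrid automata by minimizing a discontinuous, lexicographically ordered distance. Its convergence proof gives it no advantage over random testing, whose cost can be exponential in the dimension and the horizon. We prove a polynomial finite-time guarantee for vector SA with a uniform start, scale-free step lengths, slow polynomial cooling and exact simulations. With high probability, a typical iterate is either a counterexample or a *trap*: a point with no locally uniform cone of descent of quality $\epsilon$ at any length scale above $\rho_0$. The number of simulations is polynomial in the dimension, the number of jumps, the range of the distance, $1/\epsilon$, $\log(1/\rho_0)$ and the inverse failure probability. No continuity or convexity is assumed, and neither the number nor the measure of the regions cut out by the guards enters the bound. The guarantee is local in general. It yields global bounds for sampled affine automata with convex guards and a robust counterexample, and for nearly conformal expanding Markov automata. On one convex example, annealing is polynomial while random testing and isotropic zero-temperature search are exponential.

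## I. INTRODUCTION

Simulation-based falsification looks for an unsafe execution of a hybrid system by minimizing a measure of how close an execution comes to failing. For hybrid automata this measure is a pair, ordered lexicographically. Its first component counts the jumps still needed to reach the unsafe location. Its second is the distance to the next guard. A version of Simulated Annealing (SA) for such pairs was introduced in [1].

Abbas and Fainekos [2], building on Bélisle [3], proved that this *vector SA* converges in probability. Their argument waits for a global proposal to land in the target set, so it does not show that guidance helps. They asked for finite-time guarantees for vector SA, and for criteria that identify the systems on which it is efficient. They also partitioned the initial states by their location sequences, and conjectured that parts of larger measure give faster convergence.

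In this paper, we show that with a suitable law for the step length, small or numerous parts are not in themselves an obstacle. For any deterministic automaton with a bounded number of jumps and bounded guard distances, vector SA reaches a counterexample or a local trap in polynomial time (Theorem 1 and Corollary 1). The algorithm starts from a uniform point and sees only exact values of the objective. We draw three consequences.

- If the guard conditions along each path are smooth, with bounded derivatives, SA finds a counterexample or an approximate Fritz John point of its current path (Proposition 1).
- Sampled affine automata with convex guards and a counterexample of margin $\gamma$ can be falsified by repeated annealing at a cost polynomial in the dimension and $1/\gamma$, and linear in the number of parts (Theorem 2).
- For non-contracting, nearly conformal Markov automata, a single run of polynomial length suffices. These automata can be chaotic, with exponentially many parts of exponentially small diameter (Theorem 3).

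*Related work.* The finite-time guarantee of [4] applies to general scalar objectives, but its cost grows with the inverse volume of the set to be found. Combined global and local falsification has a termination proof [5]. SA is polynomial in the dimension for convex and nearly convex objectives [6], [7]. Polynomial bounds for stationarity are known for Langevin methods [8], [9], for evolution strategies on smooth functions [10], and for gradient-free methods on Lipschitz functions [11]. For discontinuous objectives, the analyses of direct search and evolution strategies in [12], [13] are asymptotic. We know of no published polynomial bound for SA on objectives as general as ours.

Several ingredients are borrowed. The use of entropy dissipation to obtain a stationarity guarantee follows [9], and the use of descent directions to force escape from a set follows [8]. Our cone condition is a quantitative form of Rockafellar's hypertangency [14]. The proof is a path argument in the sense of [15]. It leaves corners through geometrically growing scales, as is done for convex bodies in [16], [17], and it uses the shifted grids of [18]. Scale-free steps appear in [19], [20], and polynomial behavior of Monte Carlo search on chaotic landscapes was argued and observed in [21].

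**Notation.** $|A|$ is the Lebesgue measure of $A$, and $\|\cdot\|$ is the Euclidean or operator norm. $B(x,r)$ is a closed ball, and $\omega_d$ is the volume of the unit ball of $\mathbb R^d$. Pairs are ordered lexicographically. Probabilities of sets not known to be measurable are outer probabilities.

## II. PROBLEM FORMULATION

### A. The hybrid distance and its branches

Consider a deterministic hybrid automaton with one initial location. Its set of initial states $\mathcal D\subset\mathbb R^d$ is Borel, has positive volume, and is scaled to have diameter at most 1. Entering the unsafe set is modeled as a jump to a location $\ell_{\mathcal U}$.

The *rank* of a location is its graph distance to $\ell_{\mathcal U}$. The initial location has finite rank $K\ge1$. For each location of finite positive rank, fix an outgoing edge on a shortest path to $\ell_{\mathcal U}$, and call its guard the *target guard*. A simulation makes at most $M$ visits to such locations. In continuous time, we assume that the jump is taken as soon as the distance to the target guard is zero.

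**Definition 1 (Hybrid distance):** To each visit, assign the rank of the location and the least distance to its target guard during the visit. Let $V(x)=(V_1(x),V_2(x))$ be the smallest such pair on the execution from $x$. Put $V(x)=(0,0)$ if the execution reaches $\ell_{\mathcal U}$.

This is the distance of [2], with the guard distance measured only during the visit concerned.

**Problem 1:** Using evaluations of $V$, find a *counterexample*, that is, a point with $V_1(x)=0$.

The analysis uses only the following structure.

**Definition 2 (Branches):** A *branch* $b$ consists of a Borel set $C_b\subseteq\mathcal D$, a rank $k_b\in\{1,\dots,K\}$, and a Borel function $f_b:C_b\to[0,R]$, where $R\geq1$. It is *active* at $x\in C_b$ if $V(x)=(k_b,f_b(x))$.

We assume that a countable family of branches is given, and that:

- **B1.** $V:\mathcal D\to\{0,\dots,K\}\times[0,R]$ is Borel.
- **B2.** $V(y)\le(k_b,f_b(y))$ for all $y\in C_b$. Moreover, $V_1(y)<k_b$ for almost every $y\in C_b$ with $f_b(y)=0$.
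- **B3.** Every point lies in at most $M$ of the sets $C_b$.

For the hybrid distance, take one branch for each edge sequence $w$ that ends in a location of rank between 1 and $K$. Let $C_w$ consist of the initial states whose execution begins with $w$. Let $k_w$ and $f_w$ be the rank and the guard distance of the visit that follows $w$. Then B1–B3 hold whenever these data are Borel and the distances are at most $R$. There may be exponentially many branches, but each execution has only $M$ relevant prefixes.

### B. Traps

**Definition 3 (Steerable points and traps):** Let $\epsilon,\rho\in(0,1]$. A point $x$ is *$(\epsilon,\rho)$-steerable* if there are a branch $b$ active at $x$ and a vector $v$ with $\|v\|\le1$ that have the following property. For all $y\in C_b\cap B(x,\rho)$, $0<s\le\rho$ and $\|w\|\le\epsilon$, the point $y'=y+s(v+w)$ satisfies

$$y'\in C_b,\qquad f_b(y')\le\max\{0,\ f_b(y)-\epsilon s/\rho\}.\tag{1}$$

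A point is an *$(\epsilon,\rho_0)$-trap* if it is not a counterexample and is not $(\epsilon,\rho)$-steerable for any $\rho\in[\rho_0,1]$.

Thus, near a steerable point, a cone of directions preserves the jumps made so far and approaches the next guard. For a unit vector $v$ and $\epsilon\le1/2$, this cone contains an exponentially small fraction of all directions. One cannot simply wait for a proposal to fall inside it.

## III. SIMULATED ANNEALING

### A. Vector SA with scale-free steps

Fix a deterministic nondecreasing sequence of inverse temperatures $\beta_t>0$. Draw $X_0$ uniformly from $\mathcal D$. Given $X_t=x$, draw a uniform unit vector $\zeta$ and a number $u\ge0$ with density $(1+u)^{-2}$, and propose

$$y=x+e^{-u}\zeta.$$

The increment has density

$$q(z)=\frac{1}{d\,\omega_d\|z\|^d\,(1+\ln(1/\|z\|))^2},\qquad 0<\|z\|\le1.\tag{2}$$

If $y\notin\mathcal D$, it is rejected. Otherwise the rule of [1], [2] is applied: $y$ is accepted with probability

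$$\min\{1,e^{-\beta_t(V_i(y)-V_i(x))}\},$$

where $i=2$ if $V_1(y)=V_1(x)$, and $i=1$ otherwise. The algorithm does not know the branches.

### B. The finite-time guarantee

For $\epsilon,\rho_0,\delta\in(0,1)$, put

$$\Omega=(K+1)(R+1),\qquad S=1+\lceil\log_2(1/\rho_0)\rceil,\qquad \beta_*=\frac{32d^{3/2}}{\epsilon}\ln\frac{8eMS}{\delta}.$$

**Theorem 1:** Assume B1–B3. Let $n\ge1$ satisfy $\beta_n\ge\beta_*$, and put $\bar N=4\beta_{2n}\Omega+dS$. Let $J$ be uniform on $\{n,\dots,2n-1\}$ and independent of the run. The probability that $X_J$ is neither a counterexample nor an $(\epsilon,\rho_0)$-trap is at most

$$\delta+\sum_{t<2n}e^{-\beta_t}+\frac{3000\,SMd^2\bar N^{7/2}}{\epsilon\sqrt n}.\tag{3}$$

One cooling schedule serves all systems and all values of $\epsilon$ and $\rho_0$.

**Corollary 1:** Assume B1–B3 and take $\beta_t=t^{1/14}+26+\ln(1/\delta)$. There is an $n_0$, bounded by a universal polynomial in

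$$d,\quad M,\quad K,\quad R,\quad 1/\epsilon,\quad \log(1/\rho_0),\quad 1/\delta,$$

such that (3) is at most $3\delta$ for all $n\ge n_0$. In particular, if there are no $(\epsilon,\rho_0)$-traps, a counterexample is found within $2n_0$ simulations with probability at least $1-3\delta$.

*Proof:* Since $\sum_{t\ge0}e^{-t^{1/14}}\le1+14!<e^{26}$, the sum in (3) is at most $\delta$. Also $\bar N\le n^{1/14}N_0$, where $N_0=4\Omega(28+\ln(1/\delta))+dS$. It suffices to take

$$n_0\ge\max\Big\{\beta_*^{14},\ \big(3000\,SMd^2N_0^{7/2}/(\epsilon\delta)\big)^4\Big\}.\qquad\blacksquare$$

## IV. PROOF OF THE FINITE-TIME GUARANTEE

The proof does not show that the chain mixes. It shows that at most times, the probability fluxes between neighboring points nearly balance. It then shows that a nearly balanced law puts little mass on steerable points.

Define the energy $E=(R+1)V_1+V_2$, so that $0\le E\le\Omega$. Let $(Y_t)$ be the Metropolis chain for $E$, with the same start, proposals and temperatures as $(X_t)$.

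**Lemma 1:** The two chains can be coupled to agree up to time $2n$, except with probability $\sum_{t<2n}e^{-\beta_t}$. The law of $Y_t$ has a density $\mu_t\le e^{\beta_t\Omega}/|\mathcal D|$.

Given $\beta>0$ and probability densities $\mu,\mu'$ on $\mathcal D$, write $\pi=e^{-\beta E}$, $g=\mu/\pi$ and $g'=\mu'/\pi$. Their *imbalance* is

$$I_\beta(\mu,\mu')=\iint_{\mathcal D^2}q(y-x)\min\{\pi(x),\pi(y)\}\,|g(x)-g'(y)|\,dx\,dy.$$

**Lemma 2:** $\displaystyle\sum_{t<2n}I_{\beta_t}(\mu_t,\mu_{t+1})^2\le2\beta_{2n}\Omega.$

**Lemma 3:** Let $\epsilon,\rho,\theta\in(0,1]$ and $\beta\ge16d^{3/2}\epsilon^{-1}\ln(8eM/\theta)$. Put $N=4\beta\Omega+d\ln(1/\rho)$. Let $\mu,\mu'$ be probability densities on $\mathcal D$ with $\mu\le e^{\beta\Omega}/|\mathcal D|$. Then the $(\epsilon,\rho)$-steerable points lie in a Borel set of $\mu$-measure at most

$$\theta+1500\,Md^2N^3\epsilon^{-1}I_\beta(\mu,\mu').$$

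*Proof of Theorem 1:* Suppose that $x$ is $(\epsilon,\rho)$-steerable for some $\rho\in[\rho_0,1]$. Rounding $\rho$ down to a power of 2 shows that $x$ is $(\epsilon/2,2^{-i})$-steerable for some $0\le i<S$.

For each such $i$ and each $t\in\{n,\dots,2n-1\}$, apply Lemma 3 to $(\mu_t,\mu_{t+1})$ with $\beta=\beta_t$ and $\theta=\delta/S$. In every application $N\le\bar N$. By Lemma 2 and the Cauchy–Schwarz inequality, the average imbalance over these times is at most $\sqrt{\bar N/n}$. Sum over $i$, average over $t$, and add the coupling error from Lemma 1. This gives (3). ■

### A. Proof of Lemma 1

If $V_1(y)=V_1(x)$, the two acceptance probabilities are equal. If $V_1(y)<V_1(x)$, then $E(y)\le E(x)-1$, and both chains accept. If $V_1(y)>V_1(x)$, both accept with probability at most $e^{-\beta_t}$. Using the same random numbers in the two chains gives the coupling.

For the density, we prove by induction that

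$$\mu_t\le e^{\beta_t(\Omega-E)}/|\mathcal D|.$$

This holds at $t=0$. The right side is invariant under the Metropolis step at $\beta_t$, so it also bounds $\mu_{t+1}$. It does not decrease when $\beta_t$ is replaced by $\beta_{t+1}$. ■

### B. Proof of Lemma 2

Define the free energy

$$H_\beta(\mu)=\int\mu\ln(|\mathcal D|\mu)+\beta\int E\mu\ \ge0.$$

Fix $t$, and write $\beta=\beta_t$, $\mu=\mu_t$ and $\mu'=\mu_{t+1}$. Let $P$ be the Metropolis kernel. The measure $\Pi(dx,dy)=\pi(x)\,dx\,P(x,dy)$ is symmetric. Off the diagonal, its density is $q(y-x)\min\{\pi(x),\pi(y)\}$.

Both $g(x)\Pi$ and $g'(y)\Pi$ are probability measures, and the first has marginals $\mu$ and $\mu'$. The relative entropy of the first with respect to the second is therefore

$$\int\mu\ln g-\int\mu'\ln g'=H_\beta(\mu)-H_\beta(\mu').$$

Their $L^1$ distance is at least $I_\beta(\mu,\mu')$. Pinsker's inequality gives

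$$I_{\beta_t}(\mu_t,\mu_{t+1})^2\le2\big(H_{\beta_t}(\mu_t)-H_{\beta_t}(\mu_{t+1})\big).$$

Initially $H_{\beta_0}(\mu_0)\le\beta_0\Omega$. Changing $\beta_t$ to $\beta_{t+1}$ raises the free energy by at most $(\beta_{t+1}-\beta_t)\Omega$. Summing over $t$ proves the lemma. ■

### C. Proof of Lemma 3

We may assume that a steerable point exists. Then (1), with $y=x$ and $s=\rho$, shows that

$$|\mathcal D|\ge\omega_d(\epsilon\rho)^d.\tag{4}$$

Write $\tau=1/\beta$ and $I=I_\beta(\mu,\mu')$.

*Step 1: one direction for each branch and cube.* Consider a grid of half-open cubes of side $a=\rho/\sqrt d$, and its shifts by $\frac{ia}{2d}(1,\dots,1)$ for $0\le i<2d$. The *core* of a cube consists of its points at distance at least $a/(4d)$ from its boundary. Each coordinate of a point can keep it out of the core in at most one of these grids. Hence every point lies in a core in at least $d$ of the $2d$ grids.

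Fix one grid. *Mark* a pair $(b,Q)$ if the cube $Q$ contains a point that is steerable by means of the branch $b$. For each marked pair, fix the vector $v$ of one such point. Since $Q$ has diameter $\rho$, property (1) holds with this $v$ for every $y\in C_b\cap Q$.

Let $A_{b,Q}$ be the set of points in the core of $Q$ at which $b$ is active. Let $A$ be the union of these Borel sets over the marked pairs. We will show that

$$\mu(A)\le\theta/2+750\,Md^2N^3\epsilon^{-1}I.\tag{5}$$

Every steerable point belongs to at least $d$ of the $2d$ sets $A$. The lemma therefore follows from (5) by Markov's inequality.

Define lengths $s_0<\dots<s_m$ by

$$m=\lceil2dN/\epsilon\rceil,\qquad s_j=\frac{a}{16d}\,(1+\epsilon/d)^{j-m}.$$

Then $e^{-2N-1}\le s_0/s_m\le e^{-N}$. Put $h=\epsilon s_0$. The lower bound on $\beta$ gives

$$1\le\ln(1/h)\le3N,\qquad m+1\le3dN/\epsilon.\tag{6}$$

*Step 2: discarding a thin layer.* For $x\in A_{b,Q}$, put $x^-=x-s_0v$. Call $x$ *good* for $(b,Q)$ if

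$$x^-\in C_b\quad\text{and}\quad f_b(x^-)\le f_b(x)+\tau,$$

and *bad* otherwise.

Let $U_b=R+\tau-f_b$ on $C_b$, and $U_b=0$ elsewhere. By (1), the difference $U_b(y+s_0v)-U_b(y)$ is nonnegative for all $y\in Q$. It is at least $\tau$ when $y=x^-$ for a bad point $x$. Let $Q^+$ be the concentric cube of side $a+2s_0$. Then

$$\tau\,|\mathrm{Bad}_{b,Q}|\le\int_Q\big(U_b(y+s_0v)-U_b(y)\big)\,dy\le(R+\tau)\,|C_b\cap(Q^+\setminus Q)|.$$

We have $|Q^+\setminus Q|\le4d(s_0/a)|Q|\le e^{-N}|Q|/4$. The cubes that meet $\mathcal D$ have total volume at most $2^d\omega_d$. Sum over the marked pairs using B3, and apply (4) and the bound on $\mu$. The union of the bad sets has $\mu$-measure at most

$$\tfrac14\,M(1+R\beta)\,e^{\beta\Omega-N}\Big(\frac{2}{\epsilon\rho}\Big)^d\le\frac\theta4.\tag{7}$$

The last inequality holds because each of $\ln(M/\theta)$, $\ln(1+R\beta)$ and $d\ln(2/\epsilon)$ is at most $\beta\Omega$.

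*Step 3: a random path down the cone.* Let $\xi_0,\dots,\xi_m$ be independent, with $\xi_j$ uniform in $B(0,\epsilon s_j)$. For a good point $x$, put

$$z_{-1}=x,\qquad z_j=x^-+s_jv+\xi_j\quad(0\le j\le m).$$

These points are within $2s_m<a/(4d)$ of $x$, so they lie in $Q$. By (1) applied at $x^-$, they also lie in $C_b$. We claim that, almost surely,

$$E(z_j)\le E(x)+\tau-\epsilon s_j/\rho\qquad(0\le j\le m).\tag{8}$$

Since $b$ is active at $x$, we have $E(x)=(R+1)k_b+f_b(x)$. If $f_b(z_j)>0$, then (8) follows from B2, (1) and the goodness of $x$. If $f_b(z_j)=0$, then $V_1(z_j)<k_b$ almost surely by B2, because $z_j$ has a density. In that case $E(z_j)\le E(x)-1$, which again gives (8).

*Step 4: each edge of the path resembles a proposal.* Let $p_j$ be the density of $z_{j+1}-z_j$, for $-1\le j<m$. We claim that

$$p_j\le16e\,dN^2\,q.\tag{9}$$

The first increment is $\xi_0$, which is uniform in $B(0,h)$. For $j\ge0$, the increment is

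$$\big((s_{j+1}-s_j)v+\xi_{j+1}\big)-\xi_j.$$

The bracket is uniform in a ball of radius $\epsilon s_{j+1}$ whose center has norm at most $\epsilon s_{j+1}/d$. Its density is thus at most $(1+1/d)^d\le e$ times the uniform density on $B(0,(1+1/d)\epsilon s_{j+1})$.

The convolution of the uniform densities on two centered balls is radially nonincreasing. Hence, in every case, $p_j\le e\psi_j$ for a radially nonincreasing probability density $\psi_j$. This density is supported in the unit ball and is bounded by $1/(\omega_dh^d)$. Monotonicity also gives $\psi_j(z)\,\omega_d\|z\|^d\le1$. Therefore, for $0<\|z\|\le1$,

$$\psi_j(z)\le\frac1{\omega_d\max\{\|z\|,h\}^d}\le d\,(1+\ln(1/h))^2\,q(z).$$

For $\|z\|\ge h$, the second inequality is immediate from (2). For $\|z\|<h$, it holds because $q$ is radially nonincreasing on $B(0,1/e)$. Now (6) gives (9).

*Step 5: summing along the path.* On $\mathcal D^2$ define

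$$c(z,z')=\min\{\pi(z),\pi(z')\}\big(|g(z)-g'(z')|+|g'(z)-g(z')|\big),$$

and put $c=0$ elsewhere. By symmetry, $\iint q(z'-z)\,c(z,z')\,dz\,dz'=2I$.

Telescope along $z_{-1},z_0,\dots,z_m$, evaluating $g$ and $g'$ alternately and starting with $g(x)$. Multiply by $\pi(x)$. By (8), $\pi(x)\le e\,\pi(z_j)$ for all $j$. At the last point, (8) and the lower bound on $\beta$ give

$$\pi(x)\le e^{1-\beta\epsilon/(16d^{3/2})}\pi(z_m)\le\frac{\theta}{8M}\,\pi(z_m).$$

Let $\mathbf 1$ denote the indicator of $C_b\cap Q$. For every good $x$ we obtain, almost surely,

$$\mu(x)\le\frac\theta{8M}\,\mathbf 1(z_m)\,(\mu+\mu')(z_m)+e\sum_{j=-1}^{m-1}\mathbf 1(z_j)\,c(z_j,z_{j+1}).$$

Take expectations and integrate over the good points. On the right, enlarge the domain of integration to $\mathbb R^d$. For fixed noise, $x\mapsto z_j$ is a translation, and the increment $z_{j+1}-z_j$ does not depend on $x$. So the good points of $(b,Q)$ have $\mu$-measure at most

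$$\frac\theta{8M}\int_{C_b\cap Q}(\mu+\mu')+e\sum_{j=-1}^{m-1}\int_{C_b\cap Q}\int p_j(z'-z)\,c(z,z')\,dz'\,dz.$$

Apply (9) and sum over the marked pairs. By B3, each $z$ is counted at most $M$ times. Using (6), the total is at most

$$\frac\theta4+e\cdot\frac{3dN}{\epsilon}\cdot16e\,dN^2\cdot2MI\le\frac\theta4+750\,Md^2N^3\epsilon^{-1}I.$$

Adding (7) proves (5), and hence the lemma. ■

## V. CRITERIA FOR EFFICIENT FALSIFICATION

### A. Traps of smooth branches

For smooth branches, a trap satisfies the usual first-order condition of constrained optimization.

**Proposition 1:** Let $b$ be active at $x$. Suppose that $C_b$ is defined by finitely many inequalities $c_i\le0$ or $c_i<0$, and that $f_b=\max\{0,\phi\}$ on $C_b$. Suppose that the gradients of $\phi$ and of the $c_i$ are bounded by $\Lambda\ge1$ and are $\Lambda$-Lipschitz on $\mathbb R^d$. For $\eta\in(0,1]$, put $\rho=\eta/(12\Lambda)$ and $\epsilon=\eta^2/(24\Lambda)$. If $x$ is an $(\epsilon,\rho)$-trap, then

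$$\operatorname{dist}\Big(0,\ \operatorname{conv}\big(\{\nabla\phi(x)\}\cup\{\nabla c_i(x):c_i(x)\ge-\eta\}\big)\Big)<\eta.\tag{10}$$

*Proof:* If (10) fails, some unit vector $v$ has inner product at most $-\eta$ with each listed gradient. Let $\|w\|\le\epsilon$. On $B(x,3\rho)$, the derivative of each listed function along $v+w$ is at most $-\eta+3\Lambda\rho+\Lambda\epsilon\le-\eta/2$. The other constraints stay negative on this ball. Since $\eta/2=\epsilon/\rho$, property (1) holds, so $x$ is not a trap. ■

If all branches have this form, Corollary 1 produces a counterexample, or a point satisfying (10) for every active branch, at a cost polynomial in $\Lambda/\eta$. The algorithm is given neither the constraints nor the identity of the active branch.

### B. A condition that excludes traps

A branch has no traps if, in coordinates of moderate distortion, it is convex and passes well inside the next guard. Its length scale $\lambda$ may be exponentially small.

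**Proposition 2:** Let $b$ be active at $x$. Let $\kappa\ge1$, $\lambda\in(0,1]$ and $\rho=\lambda/(14\kappa^3)$. Let $W\subset\mathbb R^d$ be convex with diameter at most 1, and let $\phi$ be convex on $W$. Suppose that $\phi\le-1/\kappa$ on a ball $B(y_*,1/\kappa)\subseteq W$.

Let $G:B(x,3\rho)\to\mathbb R^d$ be a $C^1$ map with

$$\|DG\|\le\kappa/\lambda,\qquad\|DG(x)^{-1}\|\le\kappa\lambda,\qquad\operatorname{Lip}(DG)\le\kappa/\lambda^2.$$

Suppose that $C_b\cap B(x,3\rho)=G^{-1}(W)$, and that $f_b=\max\{0,\phi\circ G\}$ on this set. Then $x$ is $(\epsilon,\rho)$-steerable with $\epsilon=1/(14\kappa^5)$.

*Proof:* Take $v=DG(x)^{-1}(y_*-G(x))/(\kappa\lambda)$, so that $\|v\|\le1$. Let $y,s,w,y'$ be as in Definition 3, and put $\alpha=s/(\kappa\lambda)\le1$. Integrating $DG$ from $y$ to $y'$ gives

$$G(y')-G(y)=\alpha\big(y_*-G(x)+r\big),\qquad\|r\|\le\kappa^2\epsilon+6\kappa^2\rho/\lambda.$$

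Hence $G(y')=(1-\alpha)G(y)+\alpha\hat y$, where $\hat y=y_*+G(y)-G(x)+r$. We have

$$\|\hat y-y_*\|\le\kappa^2\epsilon+7\kappa^2\rho/\lambda\le1/\kappa.$$

By convexity, $G(y')\in W$ and $\phi(G(y'))\le f_b(y)-\alpha/\kappa$. Since $\alpha/\kappa=\epsilon s/\rho$, this is (1). ■

We apply this to *sampled automata* with horizon $T$. The edges leaving each location have pairwise disjoint convex Borel guards, and loops are allowed. At each tick, if the state $y$ lies in the guard of an edge $\mathsf e$, the automaton takes that edge and the state becomes $F_{\mathsf e}(y)$. If it lies in no guard, the execution stops. A visit at tick $t$ is counted in $V$ only if its rank is at most $T-t$. Thus $M,K\le T$.

The signed distance to a convex set with nonempty interior, taken negative inside the set, is convex. It will play the role of $\phi$.

### C. Affine automata

A general location graph may contain dead ends, so we let the tester choose which path to aim for. For an edge sequence $w$, put $V^w(x)=(0,0)$ if the execution from $x$ begins with $w$. Otherwise the execution follows exactly $i<|w|$ edges of $w$. In that case, let $V^w(x)$ consist of $|w|-i$ and the distance to the guard that it misses.

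The *sweep* maintains a list of edge sequences, initially holding only the empty one. For each listed $w$ with $|w|<T$, and each edge $\mathsf e$ that extends it, the sweep runs vector SA once on $V^{w\mathsf e}$. It lists $w\mathsf e$ if that run attains $(0,0)$.

**Theorem 2:** Consider a sampled automaton with affine maps, convex $\mathcal D$, out-degree at most $\Delta$ and guard distances at most $R$. Let $P$ be the number of distinct edge sequences executed from $\mathcal D$. Suppose that all states in some ball of radius $\gamma$ in $\mathcal D$ follow the same path to $\ell_{\mathcal U}$ within the horizon, and pass each guard at depth at least $\gamma$.

Then the sweep, with runs of length polynomial in $d,T,R,1/\gamma$ and $1/\delta$, finds a counterexample with probability at least $1-3T\delta$. It makes at most $PT\Delta$ runs. If the graph has only one path to $\ell_{\mathcal U}$, one run on $V$ suffices.

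*Proof:* Every listed sequence is a prefix of an execution. This bounds the number of runs.

Let $w$ be a nonempty prefix of the given path. For $0\le i<|w|$, let $C_i$ be the set of initial states that follow the first $i$ edges of $w$. It is convex and contains the given ball. On $C_i$, the signed distance $\phi_i$ to the next guard is a convex function of the initial state. It is at most $-\gamma$ on the ball, so its zero set is null. The branches $(C_i,|w|-i,\max\{0,\phi_i\})$ therefore satisfy B1–B3 for $V^w$.

Proposition 2 applies with $G$ the identity, $W=C_i$, $\lambda=1$ and $\kappa=1/\gamma$. Hence $V^w$ has no $(\gamma^5/14,\gamma^3/14)$-traps. Apply Corollary 1 and a union bound over the at most $T$ prefixes. If $w$ is the only path to $\ell_{\mathcal U}$, then $V=V^w$. ■

The counterexamples here may occupy only about a fraction $\gamma^d$ of $\mathcal D$.

### D. Expanding automata

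When every path of the graph can be realized, the dependence on the number of parts disappears as well.

**Theorem 3:** Consider a sampled automaton whose graph has a path of length at most $T$ from the initial location to $\ell_{\mathcal U}$. Assume the following.

- Each location $\ell$ has a convex set $W_\ell$ of diameter at most 1 that contains its outgoing guards. The set of the initial location is $\mathcal D$.
- Each guard contains a ball of radius $2\gamma$.
- Each $F_{\mathsf e}$ is a $C^2$ diffeomorphism of $\mathbb R^d$ that maps the guard of $\mathsf e$ onto the set $W_\ell$ of its destination (the Markov property).
- At every point, $\|(DF_{\mathsf e})^{-1}\|\le1$, $\ \|DF_{\mathsf e}\|\le\Lambda$, $\ \|D^2F_{\mathsf e}\|\le\Lambda$, and $\|DF_{\mathsf e}\|\,\|(DF_{\mathsf e})^{-1}\|\le\chi$.

Then one run of vector SA, with the schedule of Corollary 1, finds a counterexample with probability at least $1-3\delta$. Its length is polynomial in $d,T,\Lambda,\chi^T,1/\gamma$ and $1/\delta$.

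*Proof:* Guard boundaries have null preimages, so B1–B3 hold with $R=1$. Let $x$ not be a counterexample, and let the branch of an edge sequence $w$ be active at $x$. Let $\ell$ be the last location of $w$, and let $G=F_t\circ\dots\circ F_1$ be the composition of its maps. The Markov property gives $C_w=G^{-1}(W_\ell)$.

For a point $y$, write $y_0=y$, $y_j=F_j(y_{j-1})$ and $n_j(y)=\|DF_j(y_{j-1})\|\ge1$. Put $\lambda=1/\prod_{j\le t}n_j(x)$, so that $\Lambda^{-T}\le\lambda\le1$. We claim that on $B(x,\lambda/(4T\Lambda))$,

$$n_j(y)\le\Big(1+\frac1{2T}\Big)n_j(x)\qquad(1\le j\le t).$$

Suppose that this holds for the indices below $j$. Then $y\mapsto y_{j-1}$ is $(2/\lambda)$-Lipschitz on the ball, so $\|y_{j-1}-x_{j-1}\|\le1/(2T\Lambda)$. The bound on $D^2F_j$ gives the claim for $j$.

Consequently $\|DG\|\le\prod_jn_j(y)\le2/\lambda$ on this ball. The chain rule gives

$$\|D^2G\|\le\Lambda\sum_i\prod_{j>i}n_j(y)\prod_{j<i}n_j(y)^2\le4T\Lambda/\lambda^2.$$

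Also $\|DG(x)^{-1}\|\le\chi^T\lambda$. So Proposition 2 applies with $\kappa=\max\{4T\Lambda,\chi^T,1/\gamma\}$. There are no $(\epsilon,\rho_0)$-traps for $\epsilon=1/(14\kappa^5)$ and $\rho_0=\Lambda^{-T}/(14\kappa^3)$. Corollary 1 depends on $\rho_0$ only through its logarithm, which proves the theorem. ■

We have $\chi=1$ for all such nonlinear maps when $d=1$, and for similarities in every dimension. The bound remains polynomial when $\chi=1+O(\ln T/T)$.

## VI. PRACTICAL CONSIDERATIONS

Both the law of the step length and the positive temperature matter.

*Step lengths.* Take a chain of $T$ edges with $W_\ell=B(0,1/2)$, guards $B(0,1/4)$ and maps $y\mapsto2y$. Theorem 3 gives a bound polynomial in $d$ and $T$. The counterexamples form a ball of diameter $2^{-T}$ and relative volume $2^{-dT}$. Any chord of $\mathcal D$ that meets this ball has length greater than $1/2$. A classical hit-and-run proposal, uniform on a chord, therefore lands in it with probability at most $2^{1-T}$, whatever the current state and the cooling schedule.

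*Temperature.* Uphill moves are usually motivated by local minima. They can be needed even when there are none, because they keep the chain away from sharp ridges. Stalling on ridges is familiar for evolution strategies [13]. The following quantitative statement is proved in the appendix.

**Proposition 3:** Let $d\ge3$ and $\eta=10^{-4}/d$. On

$$\mathcal D=\{(p,z)\in\mathbb R^{d-1}\times\mathbb R:\ \|p\|\le\eta,\ 0\le z\le1/2\},$$

put $\phi=\|p\|+\eta(z-1/20)$. Let $V=(0,0)$ where $\phi\le0$, and $V=(1,\phi)$ elsewhere. From a uniform start:

1. Vector SA succeeds with probability at least $1-3\delta$ in a number of steps polynomial in $d$ and $1/\delta$.
2. A sequence of $n$ uniform tests succeeds with probability at most $n\,20^{1-d}$.
3. A search that accepts exactly the feasible proposals that do not increase $V$ succeeds within $n$ steps with probability at most $1/4+20nd\,3^{1-d}$. This holds for all radially nonincreasing densities of the increment, even if they are chosen adaptively.

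*Limitations.* Our exponents are large. Even at a constant temperature, (3) asks for roughly $d^{14.5}$ steps, so the bounds separate polynomial from exponential cost but do not predict running times. The proof uses exponentially short steps and assumes exact evaluation of $V$. Finally, traps include plateaus, saddle points and very narrow passages, as well as local minima. Unequal expansion rates create such passages, which is why $\chi^T$ appears in Theorem 3.

## VII. CONCLUSIONS

With scale-free steps and a uniform start, vector SA reaches a counterexample or a local trap in polynomial time, under only the boundedness and overlap conditions B1–B3. This provides a finite-time guarantee of the kind requested in [2]. The absence of traps is a sufficient criterion for efficient falsification, and it can hold when the parts are exponentially many and exponentially small. Three questions remain open: whether saddle points can be excluded from the conclusion, whether adaptive proposal shapes can remove the dependence on narrow passages, and how much simulation error the guarantee tolerates.

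## VIII. APPENDIX

*Proof of Proposition 3:* Put $\gamma=\eta/160$. The ball of radius $\gamma$ about $(0,1/40)$ lies in $\mathcal D$, and $\phi\le-\gamma$ on it. Apply Proposition 2 to the single branch $(\mathcal D,1,\max\{0,\phi\})$, with $G$ the identity, $\lambda=1$ and $\kappa=1/\gamma$. Corollary 1 then gives the first claim. Every counterexample has $\|p\|\le\eta/20$, which gives the second.

For the third, note that a radially nonincreasing density is a mixture of uniform densities on centered balls. Condition on the past, on the current state $x=(p,z)$ with $\phi(x)>0$, and on the radius $\sigma$ of the ball.

Suppose first that $\sigma\le8\|p\|$. An accepted proposal is uniform in the convex set

$$\mathcal D\cap B(x,\sigma)\cap\{\phi\le\phi(x)\}.$$

On this set, $\phi(x)-\phi$ is concave and nonnegative. Moving $p$ toward 0 shows that its maximum is at least $\sigma/8$. The mean of a nonnegative concave function on a convex body is at least its maximum divided by $d+1$. Since $z$ moves by at most $\sigma$, its expected absolute displacement is at most $8(d+1)$ times the expected decrease of $\phi$.

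Suppose next that $\sigma>8\|p\|$. An accepted proposal $(p',z')$ has $\|p'\|\le\|p\|+\eta\sigma$, so $\|p'-p\|\le\sigma/3$. This has probability at most

$$2\,\frac{\omega_{d-1}}{\omega_d}\,3^{1-d}\le d\,3^{1-d}.$$

The total decrease of $\phi$ is at most $3\eta/2$. Hence the expected total distance traveled by $z$ in $n$ steps, stopped at the first success, is at most

$$12(d+1)\eta+nd\,3^{1-d}\le0.0016+nd\,3^{1-d}.$$

Counterexamples have $z\le1/20$. The initial state has $z\le1/10$ with probability $1/5$, and otherwise $z$ must travel at least $1/20$. By Markov's inequality, the probability of success is at most $0.232+20nd\,3^{1-d}$. ■
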